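# Multicommodity Flow in Trees: The Price of Mixing Unit and Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-weight integral multicommodity flow in an edge-capacitated tree can be solved exactly when every capacity is 1, and within ratio $1+O(1/\mu)$ when every capacity is at least $\mu$. We study instances in which each capacity is either 1 or at least $\mu$, and show that the ratio $1+O(1/\mu)$ does not survive unless $\mathsf P=\mathsf{NP}$.

On these instances it is NP-hard to achieve ratio $1+\epsilon\mu^{-1/2}$ for some fixed $\epsilon>0$, even with unit weights. The odd-set LP, which is integral for unit capacities, has integrality gap $1+\Omega(\mu^{-1/2})$ with unit weights and $1+\Omega(\mu^{-1/3})$ with general weights.

All three bounds are tight up to the constants. Relative to the odd-set LP, we give a deterministic $1+O(\mu^{-1/2})$-approximation for unit weights and a randomized $1+O(\mu^{-1/3})$-approximation for general weights. For general weights, the best ratio achievable in polynomial time remains open between these two orders.

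## 1 Introduction

An instance of *edge-WMFT* consists of a tree with positive integral edge capacities and a list of terminal pairs with non-negative weights. We must send an integral amount of flow between each pair, within the capacities, so that the total weight is as large as possible.

The problem is APX-hard, already with capacities 1 and 2, but it is easy at both ends of the range of capacities. Garg, Vazirani and Yannakakis [7] solved the unit-capacity case using matching and dynamic programming. Könemann, Parekh and Pritchard [12] gave a $1+O(1/\mu)$-approximation when all capacities are at least $\mu$, together with a hardness result of the same order. They also studied a strengthening of the natural LP, which we call the *odd-set LP*. It is integral for unit capacities and for spiders.

Two of the questions that close [12] are whether the results for unit and non-unit capacities can be combined, and whether the odd-set LP leads to better approximations. We examine both on the instances where the prospects look best. For an integer $\mu\ge2$, call an instance *$\mu$-separated* if every capacity is either 1 or at least $\mu$. The odd-set LP describes the unit edges exactly, and iterated relaxation handles the other edges with additive error 2. One might therefore expect ratio $1+O(1/\mu)$ here as well.

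**Results.** Our first theorem rules this out, unless $\mathsf P=\mathsf{NP}$.

**Theorem 1.** *There is an $\epsilon>0$ such that, for every $\mu\ge2$, it is NP-hard to approximate edge-WMFT within ratio $1+\epsilon\mu^{-1/2}$ on $\mu$-separated instances with unit weights.*

Next we give examples for the odd-set LP, denoted $(\mathcal O)$. Weights change the exponent. Below, $\mathrm{OPT}$ is the integral optimum.

**Theorem 2.** *There is an $\epsilon>0$ such that, for every $\mu\ge2$, there are*

*(a) a $\mu$-separated instance with unit weights and $\mathrm{OPT}(\mathcal O)\ge(1+\epsilon\mu^{-1/2})\,\mathrm{OPT}$;*

*(b) a weighted $\mu$-separated instance on a caterpillar, with only two distinct capacities, and $\mathrm{OPT}(\mathcal O)\ge(1+\epsilon\mu^{-1/3})\,\mathrm{OPT}$.*

None of these three bounds can be improved beyond the value of $\epsilon$, in the case of Theorem 1 assuming $\mathsf P\ne\mathsf{NP}$.

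**Theorem 3.** *For $\mu$-separated instances, with $\mu$ part of the input, there are polynomial-time algorithms that always return a feasible integral flow and that are*

*(a) deterministic, with value at least $\mathrm{OPT}(\mathcal O)/(1+O(\mu^{-1/2}))$, for unit weights;*

*(b) randomized, with expected weight at least $\mathrm{OPT}(\mathcal O)/(1+O(\mu^{-1/3}))$, for general weights.*

So on $\mu$-separated instances the odd-set LP has gap $1+\Theta(\mu^{-1/2})$ for unit weights and $1+\Theta(\mu^{-1/3})$ for general weights, and the first of these is also the approximability threshold for unit weights. The natural LP has gap at least $3/2$ for every $\mu$, as a unit-capacity star with three leaves shows. We do not determine the approximability threshold for general weights.

The exponents come from one trade-off. Unit edges can link about $\ell$ paths into an alternating cycle that acts as a single binary decision, and breaking the cycle costs about a $1/\ell$ fraction of its weight. With unit weights, such decisions disturb a large edge by about $\ell$, and balancing $1/\ell$ against $\ell/\mu$ gives $\mu^{-1/2}$. With general weights, $\mu/\ell$ decisions can be made to add up like a random walk. The disturbance is then $\sqrt{\ell\mu}$, which gives $\mu^{-1/3}$.

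**Related Work.** For arbitrary capacities, Chekuri, Mydlarz and Shepherd [4] gave a 4-approximation relative to the natural LP, and Harb [11] recently improved the ratio to $5/2$. A 2-approximation for unit weights appears in [7]. For $\mu$-separated instances we know of no earlier ratio that tends to 1 with $\mu$ independently of the size of the tree. The best hardness bound we know of is the $1+\Omega(1/\mu)$ inherited from [12].

Several of our tools have precedents. Cutting alternating paths and cycles in order to meet side constraints is used for multi-budgeted matching by Grandoni and Zenklusen [8], by Chekuri, Vondrák and Zenklusen [5], and by Bansal [2]. The last two papers obtain concentration bounds, but a union bound over all edges would require $\mu$ to grow with the size of the tree. Rounding by repeated halving goes back to Lovász, Spencer and Vesztergombi [14]. Our halving of undecided blocks resembles the necklace-splitting algorithm of Alon and Graur [1]. Repairing an overloaded solution by solving a covering problem is the method of [12].

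The dyadic pattern in Theorem 2(b) is familiar in discrepancy theory, from an example of Hoffman (see [15]) and from the Haar matrices used by Kunisky [13]. Set splitting was used to prove hardness of discrepancy problems in [3, 18].

### 1.1 Formulation

Let $T=(V,E)$ be the tree and $D$ the list of demands. Demand $d$ has weight $w_d$ and a path $p_d$ with at least one edge. A *flow* is a vector $y\in\mathbb R^D_{\ge0}$. It is *feasible* if

$$y(e):=\sum_{d:e\in p_d}y_d\le c_e\qquad\forall e\in E.\tag{1}$$

For $A\subseteq D$ we write $y(A)=\sum_{d\in A}y_d$. The odd-set LP $(\mathcal O)$ of [12] maximizes $w\cdot y$ over flows that satisfy (1) and

$$\sum_{d\in D}y_d\lfloor|p_d\cap F|/2\rfloor\le(c(F)-1)/2\qquad\forall F\subseteq E\text{ with }c(F)\text{ odd}.\tag{2}$$

Edges of capacity 1 are *unit* and the others are *large*. A flow is *unit-feasible* if it satisfies (1) on the unit edges. The components left by deleting all unit edges are *clusters*. The *ports* of a cluster are the unit edges incident with it.

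Root $T$ arbitrarily, so that the clusters also form a rooted tree. The *apex* of a path is its highest vertex, and its *home* is the cluster containing its apex. A path *visits* a cluster $B$ if it contains a vertex of $B$. In that case it uses at most two ports of $B$. A visitor whose home is not $B$ is a *guest* of $B$. The guests are exactly the paths that use the parent port of $B$.

Let $\mathcal U$ be the set of unit-feasible flows that satisfy (2) whenever $F$ is an odd set of ports of a single cluster. Let $(\mathcal P)$ be the LP that maximizes $w\cdot y$ over feasible flows in $\mathcal U$. The next lemma is due to Garg et al. (see [12, §6.3]). We include the short proof.

**Lemma 4.** *$\mathcal U$ is the convex hull of the integral unit-feasible flows, and we can separate over it in polynomial time.*

*Proof.* Demands that use no unit edge are unconstrained, so we ignore them. Let $x\in\mathcal U$. For a cluster $B$, form a graph on its ports. A demand using two ports is an edge between them, and a demand using one port is an edge from it to a private new vertex. Odd sets containing a vertex of degree one give redundant matching inequalities. Hence, by Edmonds' theorem [6], $x$ restricted to this graph is the mean of a random matching.

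Sample these matchings from the root downwards. In each non-root cluster, condition on which demand, if any, was chosen on the parent port. The two clusters at a port agree on the distribution of this choice. So the matchings fit together into a unit-feasible flow with mean $x$. Separation is done in each cluster by the algorithm of Padberg and Rao [16]. ∎

Consequently [9], in polynomial time we can solve $(\mathcal P)$, and we can write any point of $\mathcal U\cap[0,1]^D$ as a convex combination of at most $|D|+1$ unit-feasible 0-1 flows.

**Lemma 5.** *On a $\mu$-separated instance, $(1-1/\mu)\,\mathrm{OPT}(\mathcal P)\le\mathrm{OPT}(\mathcal O)\le\mathrm{OPT}(\mathcal P)$.*

*Proof.* The second inequality is clear. For the first, let $x$ be feasible for $(\mathcal P)$ and put $y=(1-1/\mu)x$. Every large edge has slack at least 1 under $y$. So if $F$ contains a large edge, then $\sum_dy_d|p_d\cap F|\le c(F)-1$, which implies (2). If $F$ contains only unit edges, then (2) is valid for all integral unit-feasible flows, and hence on $\mathcal U$. ∎

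### 1.2 Overview of Paper

Section 2 introduces our gadget and proves Theorem 1. Section 3 proves Theorem 2. Section 4 reduces rounding to a halving problem. We solve that problem for unit weights in Section 5 and for general weights in Section 6, which gives the two parts of Theorem 3. Section 7 lists open problems.

## 2 Hardness of Approximation

Both lower bounds use the same gadget. A *switch* is specified by a vertex $o$, its *hub*, and a cyclic sequence of $k$ pairs of vertices $(a,b)$, its *modules*. For each module we attach six new leaves by unit edges, in order, to

$$o,\ a,\ a,\ o,\ b,\ b.$$

This gives a cyclic sequence of $6k$ leaves, and we add a demand from each leaf to the next. A module owns its six unit edges and the six demands that start at its leaves. Its first, third and fifth demands are *positive*, and the other three are *negative*.

Apart from the new unit edges, the positive demands of a module use the $o$–$a$ path twice and nothing else. Likewise, the negative demands use the $o$–$b$ path twice and nothing else. We call these four demands *$a$-demands* and *$b$-demands* respectively.

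An integral feasible flow routes a matching of this $6k$-cycle, so it routes at most $3k$ demands of the switch. The shortfall from $3k$ is the *deficit* of the switch. A module is *defective* if one of its unit edges is unused.

**Lemma 6.** *Fix an integral feasible flow. A switch of deficit 0 routes exactly its positive demands or exactly its negative demands. A switch of deficit $\delta$ has at most $2\delta$ defective modules. In a module that is not defective, exactly two of the $a$-demands and $b$-demands are routed.*

*Proof.* An even cycle has exactly two perfect matchings, and a matching with $3k-\delta$ edges misses $2\delta$ vertices. In a module that is not defective, the six demands are alternately routed and not routed. ∎

We reduce from *2-2 set splitting*. An instance is a list of $m$ four-element sets of variables. An assignment of signs *splits* a set if exactly two of its variables are positive. The instance is *$\gamma$-unsatisfiable* if every assignment fails to split at least $\gamma m$ sets. We use the following bounded-occurrence form of a theorem of Guruswami [10].

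**Theorem 7** (Spielman and Zhang [18, Lemma 3.2])**.** *For some $\gamma>0$, it is NP-hard to distinguish satisfiable instances of 2-2 set splitting from $\gamma$-unsatisfiable ones, even if every variable is in at most three sets.*

*Proof of Theorem 1.* For later use, we allow each variable to be in up to four sets. Put $\ell=\lceil\sqrt\mu\,\rceil$. By taking $\ell$ disjoint copies of the instance, we may assume that $\ell$ divides $m$. Partition the sets into *groups* of size $\ell$, and give the sets in each group the positions $1,\dots,\ell$.

The tree has a centre $o$. Each group has two *legs*, which are paths of $\ell+1$ edges starting at $o$. The $i$th edge of a leg has capacity

$$\mu+4\ell(\ell+1-i).$$

Each leg has a *filler* demand from $o$ to its far end. The last edge limits the filler to $\mu$ units.

If set $j$ has position $i$ in its group, let $a_j$ and $b_j$ be the vertices at distance $i$ from $o$ on the group's two legs. Each variable gets a switch with hub $o$, which has $\ell$ modules $(a_j,b_j)$ for every set $j$ containing the variable. All weights are 1, and the instance is $\mu$-separated.

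There are $4m\ell$ modules and $2m/\ell$ fillers. So no integral feasible flow has value more than

$$W:=12m\ell+2\mu m/\ell\le14m\ell.$$

Suppose an assignment splits every set. Route each switch according to the sign of its variable, and route $\mu$ units of each filler. For each $j$, exactly $4\ell$ routed demands run from $o$ to $a_j$, and exactly $4\ell$ run from $o$ to $b_j$. This flow is feasible and has value $W$.

**Claim 8.** *If an integral feasible flow has value $W-\Delta$, then some assignment splits all but at most $8\Delta$ sets.*

*Proof.* The number $\Delta$ is the sum of the deficits of the switches and the shortfalls of the fillers. For a group $g$, let $\Delta_g$ be the total shortfall of its two fillers plus the number of defective modules belonging to its sets. By Lemma 6, $\sum_g\Delta_g\le2\Delta$.

Let $\alpha_j$ and $\beta_j$ count the routed $a$-demands and $b$-demands in the modules of set $j$. Let $J$ consist of the sets of $g$ in positions $i$ and later. The capacities of the $i$th edges of the two legs give

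$$\alpha(J)\le4\ell|J|+\Delta_g,\qquad\beta(J)\le4\ell|J|+\Delta_g.$$

Lemma 6 gives $\alpha(J)+\beta(J)\ge8\ell|J|-2\Delta_g$, and therefore $\alpha(J)\ge4\ell|J|-3\Delta_g$. Comparing consecutive values of $i$, we get

$$|\alpha_j-4\ell|\le4\Delta_g\qquad\text{for every set }j\text{ of }g.$$

Give each variable whose switch has deficit 0 the sign that the switch routes, and give the other variables arbitrary signs. If all four switches of set $j$ have deficit 0, then $\alpha_j$ is $2\ell$ times the number of positive variables in the set. If moreover $\Delta_g<\ell/2$, the set is split.

At most $\Delta$ switches have positive deficit, and they affect at most $4\Delta$ sets. At most $4\Delta/\ell$ groups have $\Delta_g\ge\ell/2$, and they contain at most $4\Delta$ sets. ∎

So a $\gamma$-unsatisfiable instance yields

$$\mathrm{OPT}\le W-\gamma m/8\le\Big(1-\frac{\gamma}{112\,\ell}\Big)W.\tag{3}$$

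Since $\ell\le2\sqrt\mu$, Theorem 7 completes the proof with $\epsilon=\gamma/225$. ∎

## 3 Integrality Gap of the Odd-Set LP

Giving value $1/2$ to every demand of every switch yields a point of $\mathcal U$, since it is the average of the all-positive and all-negative flows. Both examples use this point. Note that a $\mu'$-separated instance is $\mu$-separated for every $\mu\le\mu'$.

*Proof of Theorem 2(a).* Take the five four-element subsets of a set of five variables. They cannot all be split, because adding their five equations would force five signs to sum to zero. So this instance is $1/5$-unsatisfiable.

Apply the construction of Section 2. Value $1/2$ on the switches and $\mu$ on the fillers is feasible for $(\mathcal P)$ and has total value $W$. By Lemma 5 and (3),

$$\frac{\mathrm{OPT}(\mathcal O)}{\mathrm{OPT}}\ge\frac{1-1/\mu}{1-1/(560\ell)}.$$

This is at least $1+1/(1120\ell)$ once $\mu\ge2240^2$. For smaller $\mu$ we use the instance built for $2240^2$. ∎

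*Proof of Theorem 2(b).* Put $\ell=\max\{11,\lceil\mu^{1/3}\rceil\}$ and $h=\ell^2$. Start with a path of $2^h$ edges, each of capacity $\ell h=\ell^3$. Label the edges from left to right by the strings $\omega\in\{0,1\}^h$ in lexicographic order. For a binary string $u$, let $I_u$ be the subpath formed by the edges whose labels begin with $u$.

For each $u$ of length less than $h$, add a switch with $\ell$ identical modules $(a,b)$. Its hub is the midpoint of $I_u$, and $a$ and $b$ are the left and right ends of $I_u$. Thus its $a$-demands run along $I_{u0}$ and its $b$-demands run along $I_{u1}$. Every demand of this switch has weight $2^{-|u|}$. The resulting tree is a caterpillar with capacities 1 and $\ell^3$.

The all-$1/2$ flow puts load exactly $\ell h$ on every large edge. So it is feasible for $(\mathcal P)$, and its weight is $W:=3\ell h$.

Now let $y$ be an integral feasible flow. Let $\delta_u$ be the deficit of switch $u$, and let $\alpha_u,\beta_u\in[0,2\ell]$ count its routed $a$-demands and $b$-demands. Choose $\omega$ uniformly at random, write $u_i$ for its prefix of length $i$, and define

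$$\Gamma=\sum_{i=0}^{h-1}\delta_{u_i},\qquad X=\sum_{i=0}^{h-1}(-1)^{\omega_{i+1}}\,\frac{\alpha_{u_i}-\beta_{u_i}}2 .$$

By the choice of weights, $w\cdot y=W-\mathbf E\Gamma$.

Lemma 6 gives $(\alpha_u+\beta_u)/2\ge\ell-2\delta_u$. Hence the load on edge $\omega$ is

$$\sum_{i=0}^{h-1}\frac{\alpha_{u_i}+\beta_{u_i}}2+X\ \ge\ \ell h-2\Gamma+X.$$

Feasibility forces $X\le2\Gamma$ for every $\omega$. Since $\Gamma\ge0$ and $\mathbf EX=0$, we obtain

$$\mathbf E\Gamma\ge\tfrac12\mathbf E\max\{X,0\}=\tfrac14\mathbf E|X|.\tag{4}$$

**Claim 9.** $\mathbf E\Gamma\ge h/20$.

*Proof.* We may assume $\mathbf E\Gamma\le h/2$. The partial sums $X_0,\dots,X_h$ of $X$ form a martingale with conditionally symmetric increments of absolute value at most $\ell$. The absolute value is exactly $\ell$ when $\delta_{u_i}=0$. Therefore

$$\mathbf EX^2\ge\ell^2(h-\mathbf E\Gamma)\ge\ell^2h/2.$$

Also $\mathbf EX_i^2\le i\ell^2$, so $\mathbf EX_{i+1}^4\le\mathbf EX_i^4+(6i+1)\ell^4$. Summing gives $\mathbf EX^4\le3\ell^4h^2$. By Hölder's inequality,

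$$\mathbf E|X|\ge\frac{(\mathbf EX^2)^{3/2}}{(\mathbf EX^4)^{1/2}}\ge\frac{\ell\sqrt h}{2\sqrt6}\ge\frac h5,$$

and (4) gives the claim. ∎

Thus $\mathrm{OPT}\le(1-1/(60\ell))W$. The instance is $\ell^3$-separated and $\ell^2\ge120$, so Lemma 5 gives $\mathrm{OPT}(\mathcal O)\ge(1-1/(120\ell))W$. The ratio is at least $1+1/(120\ell)$, and $\ell\le11\mu^{1/3}$. ∎

## 4 Framework for Rounding

A *$j$-bundle* is a list of $j$ integral unit-feasible flows. We view it as a multiset $Q$ of paths, with one path for each unit of flow. We write $Q(e)$ for the number of its paths through $e$, and $w(Q)$ for their total weight.

**Definition 10.** Let $\theta\in\{1/3,1/2\}$. A *$\theta$-halving procedure* takes a $2j$-bundle $Q$ and an integer $M\ge2$. In time polynomial in $|Q|$, $j$, $M$ and the size of the instance, it returns a $j$-bundle $Q'\subseteq Q$ such that

$$2Q'(e)\le Q(e)+C\max\{Q(e),M\}^{1-\theta}\quad\text{for every large edge }e,\tag{5}$$

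$$2\,\mathbf E\,w(Q')\ge(1-CM^{-\theta})\,w(Q).\tag{6}$$

Here $C\ge1$ is an absolute constant, and (5) must hold in every outcome.

We will prove the following two lemmas in Sections 5.1 and 6.

**Lemma 11.** *If all weights are 1 and every demand uses at most two unit edges, there is a deterministic $1/2$-halving procedure.*

**Lemma 12.** *For arbitrary weights and demands, there is a randomized $1/3$-halving procedure.*

Both proofs begin by arranging the $2j$ flows in pairs. In each pair, call the paths of one flow *positive* and those of the other *negative*. Two paths *conflict* if they belong to the same pair and share a unit edge. Conflicting paths have opposite signs, and every conflict-free subset of $Q$ is a $j$-bundle.

**Lemma 13.** *Given a $\theta$-halving procedure for a $\mu$-separated instance, in polynomial time we can find an integral feasible flow of expected weight at least $\mathrm{OPT}(\mathcal P)/(1+O(\mu^{-\theta}))$. The algorithm is deterministic if the procedure is.*

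*Proof.* Put $\delta=4C\mu^{-\theta}$. If $\delta>1/8$, then $\mu$ is bounded by a constant. In this case we route the integer part of an optimal LP solution and apply the constant-factor rounding of [4] or [11] to the rest. So assume $\delta\le1/8$.

Let $x$ be optimal for $(\mathcal P)$. Put $y^0=\lfloor(1-\delta)x\rfloor$ and $x'=(1-\delta)x-y^0$. The flow $y^0$ uses no unit edge. Write $x'=\sum_t\lambda_tY^t$ as a convex combination of at most $|D|+1$ unit-feasible 0-1 flows.

If $\mu>|D|^2$, return $y^0$ plus the heaviest $Y^t$. This is feasible because $Y^t(e)\le|D|\le\delta c_e$ on every large edge, and its weight is at least $(1-\delta)\,w\cdot x$.

Otherwise, let $2^k$ be the least power of two that is at least $\mu|D|(|D|+1)$. Form a $2^k$-bundle $Q_k$ from $\lfloor2^k\lambda_t\rfloor$ copies of each $Y^t$, padded with empty flows. A single unit of any demand is feasible, so $w\cdot Y^t\le|D|\,w\cdot x$. Hence

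$$2^{-k}Q_k(e)\le x'(e),\qquad2^{-k}w(Q_k)\ge w\cdot x'-(w\cdot x)/\mu.$$

For $i=k,\dots,1$, obtain $Q_{i-1}$ by halving $Q_i$ with $M=2^i\mu$. We claim that every large edge satisfies

$$2^{-i}Q_i(e)\le x'(e)+Cc_e^{1-\theta}\sum_{r=i+1}^k2^{-\theta r}\le x'(e)+\delta c_e.\tag{7}$$

The second inequality holds because the sum is less than 4 and $c_e\ge\mu$. The first follows by downward induction on $i$. Indeed, (7) for $i$ implies $\max\{Q_i(e),2^i\mu\}\le2^ic_e$, and then (5) gives (7) for $i-1$.

By (7) with $i=0$, the flow $y^0+Q_0$ is feasible. By (6), $\mathbf E\,w(Q_0)\ge(1-\delta)2^{-k}w(Q_k)$. The expected total weight is therefore at least $(1-2\delta-1/\mu)\,w\cdot x$. ∎

Theorem 3(b) follows from Lemmas 5, 12 and 13.

## 5 Unit Weights

Lemma 11 applies to one cluster at a time. We combine the clusters by a dynamic program in the style of [7].

*Proof of Theorem 3(a).* Let $x$ be optimal for $(\mathcal P)$. Let $\rho_0=1+O(\mu^{-1/2})$ be the ratio given by Lemmas 11 and 13, and put $\rho=\rho_0+1/\mu$.

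For a cluster $B$, let $D_B$ be the set of demands whose home is $B$ or a descendant of $B$. Working upwards, we compute an integer $n_B$ and divide the guests of $B$ into *free* and *blocked* ones. Writing $Z_B$ for the set of blocked guests, we maintain two properties.

1. We have an integral feasible flow of value $n_B$ on $D_B$. For each free guest $d$, we also have such a flow that stays feasible when one unit of $d$ is added.
2. $x(D_B)+x(Z_B)\le\rho\,n_B$.

At the root cluster these properties prove the theorem, by Lemma 5.

Call a visitor of $B$ *available* if it is free in every child of $B$ that it visits. Let $H$ be the set of available demands with home $B$, and let $G$ be the set of available guests. A *packing* is an integral flow on $H\cup G$ that uses each port of $B$ at most once. Let $\nu$ be the largest value of a packing on $H$. It is infinite if some demand in $H$ uses no port, and otherwise it is the size of a maximum matching. Unavailable guests are always blocked.

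*Case $\nu<\mu$.* Take a maximum packing on $H$ and put $m_B=\nu$. Declare $d\in G$ free if there is a packing of value $\nu+1$ on $H\cup\{d\}$. These packings have value at most $\mu$, so they overload no large edge. All guests share the parent port, so a packing on $H\cup(G\cap Z_B)$ has value at most $\nu$. By Lemma 4, $x(H)+x(G\cap Z_B)\le m_B$.

*Case $\nu\ge\mu$.* Block all guests. Consider the instance formed by $B$, its ports, and the demands of $H$ truncated to these edges. The restriction of $x$ is feasible for its LP $(\mathcal P)$. So Lemmas 11 and 13 give a packing on $H$ that respects the capacities in $B$ and has value at least $x(H)/\rho_0$. Any packing of value exactly $\mu$ also respects these capacities. Take the better of the two, and let $m_B$ be its value. Since $x(G)\le1\le m_B/\mu$, we have $x(H)+x(G)\le\rho\,m_B$.

In both cases put $n_B=m_B+\sum_{B'}n_{B'}$, summing over the children $B'$ of $B$. A packing sends at most one demand into each child, and that demand is free there. This gives property 1.

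Every unavailable visitor of $B$ is blocked in some child. Therefore

$$x(D_B)+x(Z_B)\le x(H)+x(G\cap Z_B)+\sum_{B'}\big(x(D_{B'})+x(Z_{B'})\big)\le\rho\,n_B,$$

which is property 2. ∎

### 5.1 Proof of Lemma 11

We first show that a few edges can stand in for all the others. For a multiset $R$ of paths, let $R_e$ consist of those that use $e$.

**Lemma 14.** *For any $s>0$, we can find a set $F$ of at most $4|R|/s$ edges such that every edge $e$ has either $|R_e|\le s$ or $|R_e\triangle R_f|\le s$ for some $f\in F$.*

*Proof.* Scan the edges from the bottom up. Put $e$ into $F_0$ if more than $s$ endpoints of paths in $R$ lie below $e$ but below no edge chosen earlier. Then $|F_0|\le2|R|/s$. The subtree spanned by the root and $F_0$ has at most $|F_0|$ vertices with two or more children. Obtain $F$ from $F_0$ by adding their parent edges, where these exist.

Let $e\notin F$. If no edge of $F$ lies below $e$, then at most $s$ endpoints do, and $|R_e|\le s$. Otherwise, because of the added edges, there is a unique maximal edge $f\in F$ below $e$. At most $s$ endpoints lie below $e$ but not below $f$, and every path in $R_e\triangle R_f$ has such an endpoint. ∎

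*Proof of Lemma 11.* Let $n=|Q|$, and let $\ell$ be the power of two with $\sqrt M\le\ell<2\sqrt M$. If $n\le\ell$, return either all positive paths or all negative paths, whichever are more numerous. So assume $n>\ell$.

The conflict graph has maximum degree 2. List the paths of $Q$ one component at a time, following the order along each component. We maintain a vector $t\in[0,1]^Q$, initially all $1/2$. Put $y_p=t_p$ for positive $p$ and $y_p=1-t_p$ for negative $p$.

Divide the list into $\lceil n/\ell\rceil$ *live blocks*, each consisting of at most $\ell$ consecutive paths. The vector $t$ will be constant on each block. For $b=\ell,\ell/2,\dots,1$, perform the following round, in which there are $n_b$ live blocks of size at most $b$.

1. Apply Lemma 14 to the paths in live blocks with $s=16b$. This gives $|F|\le n_b/4$.
2. Treat the value of $t$ on each live block as a variable in $[0,1]$. Maximize $\sum_py_p$ subject to leaving $y(f)$ unchanged for all $f\in F$, and move to an optimal extreme point.
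3. Blocks on which $t$ is now integral cease to be live. If $b>1$, split each remaining live block into at most two blocks of size at most $b/2$.

An extreme point has at most $|F|$ fractional coordinates, so $n_{b/2}\le n_b/2$. The total number of blocks is therefore at most $2\lceil n/\ell\rceil\le4n/\ell$. At the end, at most $n/\ell$ paths have fractional values.

A round changes each load by at most $16b$, by Lemma 14, and it does not decrease $\sum_py_p$. So at the end $y(e)\le Q(e)/2+32\ell$ and $\sum_py_p\ge n/2$.

Keep the paths with $y_p=1$. Two kept paths that conflict have different values of $t$, so they lie in different blocks. A boundary between blocks separates at most two conflicting pairs: one consecutive pair, and the first and last paths of a cycle. Deleting at most $8n/\ell$ paths thus removes all conflicts.

The result $Q'$ has $2Q'(e)\le Q(e)+128\sqrt M$ and $2|Q'|\ge(1-18/\sqrt M)\,n$. ∎

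## 6 General Weights

We now prove Lemma 12. Put $\ell=\lceil M^{1/3}\rceil$. The procedure cuts the conflict graph into pieces, selects one side of each piece at random, and then trims the overloaded edges.

### 6.1 Cutting and Selecting

Fix a pair of flows and a cluster $B$. Define a *local graph* on the paths of the pair that visit $B$, joining two paths if they share a port of $B$. It has maximum degree 2 and contains at most two guests.

In each component of the local graph, number the paths with home $B$ consecutively along the component. Discard those whose number is congruent modulo $\ell$ to a uniformly random offset. Do this for all pairs and all clusters. A path can be discarded only by its home, and this happens with probability $1/\ell$. The components of the conflict graph on the surviving paths are called *pieces*.

**Claim 15.** *A piece contains at most $2\ell$ paths through any one large edge.*

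*Proof.* Let the edge lie in cluster $B$. A connected set of survivors in the local graph has at most $2(\ell-1)$ paths with home $B$, allowing for wrap-around in a cycle, and at most two guests. So it suffices to show that visitors of $B$ in the same piece are connected through survivors in the local graph.

Take a chain of conflicts between two such visitors. If two consecutive paths both visit $B$, they share a port of $B$, namely the one leading to their common unit edge. A maximal run of non-visitors in the chain lies in one component of $T-B$. The paths just before and just after the run both use the port leading to that component. Deleting these runs therefore leaves a walk in the local graph. ∎

Condition on the outcome of the cutting. Independently for each piece, *select* either its positive or its negative paths, each with probability $1/2$. The selected paths are conflict-free. For a surviving path $p$, put $\xi_p=1$ if $p$ is selected and $\xi_p=-1$ otherwise.

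Let $A$ and $A'$ be sets of survivors that all use a common large edge. Then $\xi(A)-\xi(A')$ is a sum of independent random signs, one for each piece. By Claim 15, the squares of the coefficients sum to at most $2\ell|A\triangle A'|$. Khintchine's inequality gives

$$\|\xi(A)-\xi(A')\|_6=O\big(\sqrt{\ell\,|A\triangle A'|}\big).\tag{8}$$

### 6.2 Trimming

Split each surviving path at its apex into at most two vertical *arms*. An arm inherits the weight and the value $\xi$ of its path, and it is selected if its path is. Order all arms by increasing depth of their top vertices, breaking ties arbitrarily.

For an arm $q$ and an edge $e\in q$, let $L(q,e)$ be the set of arms through $e$ that come no later than $q$. Any such arm starts at or above the top of $q$. Hence *the sets $L(q,e)$ shrink as $e$ moves down $q$*.

The *class* of a large edge $e$ is the least power of two $N\ge\max\{Q(e),M\}$. For each class $N$ and each $m\in\{2,4,8,\dots,N\}$, put

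$$s(N,m)=\big\lceil\sqrt{\ell N}\,(m/N)^{1/10}\big\rceil.$$

Let $R(q,N,m)$ be the largest sum of $\xi$ over the last $k$ arms of $L(q,e)$, taken over all $0\le k<4m$ and all large edges $e\in q$ of class $N$. If there is no such edge, let it be 0. Put $z_q=0$ for unselected arms, and for selected arms put

$$z_q=\min\Big\{1,\ \sum_{N,m}\frac{\big(R(q,N,m)-s(N,m)\big)^+}{m}\Big\}.$$

We write $z(e)$ and $\xi(e)$ for sums over the arms through $e$. The next two claims say that $z$ is a cheap fractional cover of the overloads.

**Claim 16.** *Every arm $q$ has $\mathbf Ez_q=O(\sqrt{\ell/M})$.*

**Claim 17.** *In every outcome, a large edge $e$ of class $N$ has $\xi(e)-2z(e)\le O(\sqrt{\ell N})$.*

Given the claims, we finish as follows. The incidence matrix of edges and vertical paths in a rooted tree is a network matrix, so it is totally unimodular [17, §13.3]. Hence we can find a set of selected arms, of weight at most $\sum_qw_qz_q$, that covers each large edge $e$ at least $\lfloor z(e)\rfloor$ times. Delete the paths of these arms from the selection, and call the result $Q'$.

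For a large edge $e$ of class $N$, Claim 17 gives

$$2Q'(e)\le Q(e)+\xi(e)-2z(e)+2\le Q(e)+O(\sqrt{\ell N}).$$

Since $\ell=O(M^{1/3})$ and $N<2\max\{Q(e),M\}$, this is (5) with $\theta=1/3$. By Claim 16,

$$2\,\mathbf E\,w(Q')\ge\big(1-1/\ell-O(\sqrt{\ell/M})\big)\,w(Q),$$

which is (6). All steps take polynomial time. It remains to prove the claims.

*Proof of Claim 16.* Fix $q$, $N$ and $m$, and abbreviate $R=R(q,N,m)$. We first show that

$$\mathbf ER^6=O\big((N/m)(\ell m)^3\big).\tag{9}$$

The sets $L(q,e)$, for $e\in q$ of class $N$, form a chain. Its largest member consists of at most $N$ arms through one large edge. Refine it to a chain $\varnothing=L_0\subseteq L_1\subseteq\cdots$ that adds one arm at a time and is constant once it reaches the largest member. Let $A(i,k)$ be the last $k$ arms of $L_i$, or all of $L_i$ if it has fewer. Then

$$|A(i,k)\triangle A(i',k')|\le2|i-i'|+|k-k'|.$$

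Cover the index set $\{0,\dots,N\}\times\{0,\dots,4m-1\}$ by at most $2N/m$ squares of side $4m$. Each square has a corner $(i_0,0)$, where $A(i_0,0)=\varnothing$.

We apply the standard chaining argument in each square. Link each point to the corner by rounding its two offsets down to multiples of $2,4,\dots,4m$ in turn. There are at most $(4m/2^a)^2$ distinct links from scale $2^a$ to scale $2^{a+1}$, and each changes $A$ by at most $3\cdot2^a$ arms. By (8), the maximum of $|\xi(A)|$ over the square has $L^6$-norm at most

$$\sum_{2^a<4m}(4m/2^a)^{1/3}\cdot O\big(\sqrt{\ell\,2^a}\big)=O(\sqrt{\ell m}).$$

Adding sixth powers over the squares proves (9).

For $s>0$ we have $(R-s)^+\le R^6/s^5$. So (9) gives

$$\frac{\mathbf E\big(R-s(N,m)\big)^+}{m}=O\Big(\sqrt{\ell/N}\,\sqrt{m/N}\Big).$$

Now sum over the powers of two $m\le N$, and then over the powers of two $N\ge M$. Both sums are geometric, and the total is $O(\sqrt{\ell/M})$. ∎

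*Proof of Claim 17.* Let $q_1,\dots,q_n$ be the arms through $e$, in order. Choose $t\in\{0,\dots,n\}$ to maximize $S=\xi_{q_1}+\dots+\xi_{q_t}$, so that $\xi(e)\le S$. Consider the reversed list $q_t,q_{t-1},\dots,q_1$. By the choice of $t$, each of its initial segments has non-negative sum.

Give the selected arms in the reversed list the *ranks* $1,\dots,n'$. The arm of rank $r$ is among the first $2r-1$ entries. If $n'\le2$, then $S\le2$ and we are done. Otherwise, let $U_r$ be the sum of the reversed list up to and including the arm of rank $r$, and put

$$V_m=\max\{U_r:r\le\min(m,n')\}.$$

Then $S\le V_{n'}$ and $V_2\le2$. Since $U_{r+1}\le U_r+1$, we also have $V_{2m}-V_m\le m$.

Fix a power of two $m$ with $2\le m<n'$, and suppose that $V_{2m}>V_m$. Then $V_{2m}=U_{r^*}$ for some $r^*\in(m,2m]$. Let $q$ be a selected arm of rank $r\in(m/2,m]$. The stretch of the reversed list from $q$ to the arm of rank $r^*$ consists of the last $k$ arms of $L(q,e)$, for some $k<4m$. Its sum is $U_{r^*}-U_r+1\ge V_{2m}-V_m$. Therefore

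$$z_q\ge\frac{\big(V_{2m}-V_m-s(N,m)\big)^+}{m}.$$

The truncation at 1 does not affect this, because the right side is at most 1. The bound is trivial when $V_{2m}=V_m$.

For each $m$ there are $m/2$ arms with ranks in $(m/2,m]$, and these ranges are disjoint. Summing over $m$ gives

$$2z(e)\ge V_{n'}-V_2-\sum_ms(N,m)\ge\xi(e)-O(\sqrt{\ell N}).\qquad∎$$

This completes the proof of Lemma 12, and with it the proof of Theorem 3.

## 7 Closing Remarks

For general weights we have found the order of the integrality gap, but not the approximability threshold. The example in Theorem 2(b) has size depending only on $\mu$, and we have not been able to embed a hard problem in it at the same scale. Can a stronger relaxation, perhaps of size $|D|^{\mathrm{poly}(\mu)}$, achieve ratio $1+o(\mu^{-1/3})$?

Theorem 1 carries over to vertex capacities by subdividing edges, as in [12]. For arc capacities and for the covering problems, Theorem 3 has no analogue unless $\mathsf P=\mathsf{NP}$, since these problems are APX-hard already with unit capacities [12].

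Our results concern $\mu$-separated instances with $\mu$ large. They leave open the integrality gap of the odd-set LP for arbitrary capacities.
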